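\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eu}{\mathrm{e}}

\title{One Square Root and One Sum: Short Proofs and a Correction\\ for the In-Context Error Bounds of World Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A world model can use its context to recognize a stored environment or to learn the dynamics afresh. Theorem 1 of \citet{wang} bounds the error of these two mechanisms, environment recognition (ER) and environment learning (EL). We revisit it and make three contributions. (1) We prove the EL bound at full strength with a single Chernoff estimate, which also removes its restriction on the context length. (2) We show that the ER bound is false as published, for every predictor, so this half has no proof at full strength. (3) We prove the ER bound in a few lines, with the published constant $1/3$, for the Bayesian recognizer under a separation condition. For the query-averaged error, every seen environment meets the condition. For arbitrary unseen environments, a different recognizer meets the query-averaged bound once the best-matching error is multiplied by $3$.
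\end{abstract}

\section{Introduction}

An agent placed in a new environment has to predict its dynamics from the transitions it has just observed. \citet{wang} distinguish two forms of such in-context learning (ICL): ER reweights models stored during training, and EL counts transitions in the context. Their main theorem gives each an error of order $T^{-1/2}$ at context length $T$, with an extra non-decaying term for ER.

Their ER argument combines a Chernoff bound, Pinsker's inequality, and a comparison of maximal and average Kullback--Leibler (KL) divergences. Their EL argument first controls the visit count of every state-action pair, which forces $T$ to be large. It then reduces to individual states and applies a second concentration inequality.

We replace each argument with one observation. For ER, a posterior weight is at most half the square root of a likelihood ratio, and the expectation of that square root factorizes. For EL, clearing the denominator of the estimator leaves one sum of independent variables, so visit counts never need to be controlled. Apart from the inequalities of Jensen, Markov, Cauchy--Schwarz and AM--GM, we use only Hoeffding's lemma. The ER statement also needs a correction, and two counterexamples show why.

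\section{Related Work}

\subsection{In-Context Learning and World Models}
The Bayesian account of ICL \citep{xie} and the distinction between task recognition and task learning \citep{pan} were developed for language models. \citet{wang} carry them over to world models. The setting, the two predictors and the form of the bounds below are theirs. We know of no other proof of their theorem.

\subsection{Distribution Estimation and Hypothesis Selection}
Our tools are classical. Square roots of likelihood ratios \citep{bhatt} are standard in the analysis of maximum likelihood \citep{barron,brinda} and of posteriors \citep{walker}. Our separation condition is a finite-class form of the conditions that \citet{kleijn} use under misspecification. The union bound over events follows \citet{weissman}, and linearizing a ratio is the device of \citet{fieller}. The alternative of controlling the denominator separately appears in \citet{wolfer} and \citet{kuzborskij}.

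Recognition in an unseen environment is known in statistics as hypothesis selection. There, three times the best-matching error is attainable \citep{yatracos,devroye}, and a factor below two is not attainable with a sample size independent of the domain \citep{chan,bousquet}. Our first counterexample is a small instance of the birthday argument behind that lower bound. For mixtures of $m$ candidates, \citet{aamanda} identify the optimal factor as $3-2/m$, extending \citet{mahalanabis}. Proposition~\ref{prop:unseen} uses the scores of this literature and its idea of converting scores to mixture weights (see also \citealp[Lemma 5.1]{aamandb}).

\section{Methodologies}

Let the observation, state and action spaces $O,S,A$ be finite, let $N=|S||A|$, and let $\mu$ be uniform on $S\times A$. An environment $e$ has a kernel $p_e(o|x)$ for $x\in S\times A$. The training set $\cE$ has $m$ members, and the stored models are fully optimized, so they equal the kernels $p_e$. The model is deployed in an environment $e_0$ with kernel $p_0$. Its context consists of $T\ge1$ independent transitions $(x_t,o_t)$, where $x_t=(s_t,a_t)\sim\mu$ and $o_t\sim p_0(\cdot|x_t)$.

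A query $q=(b,a)$ consists of an ideal state estimate $b$, which is a distribution on $S$, and an action $a$. We write $p(o|q)=\sum_s b(s)p(o|s,a)$. Under full observability, $b$ is a point mass and $q$ is a state-action pair. For a fixed distribution $\nu$ of test queries, the total-variation error is
\[
\TV_q(p,p')=\max_{F\subseteq O}\,[p(F|q)-p'(F|q)],\qquad \TV(p,p')=\E_{q\sim\nu}\TV_q(p,p').
\]
\citet{wang} leave the query implicit. This notation covers both a fixed query ($\nu$ a point mass) and the query-averaged error ($\nu=\mu$).

Let $e_*\in\cE$ minimize $\TV(p_e,p_0)$, with $e_*=e_0$ when $e_0\in\cE$. We abbreviate the index $e_*$ to $*$ and set
\[
B=\TV(p_*,p_0),\qquad d_e=\TV(p_e,p_*),\qquad D=\max_{e,e'\in\cE}\TV(p_e,p_{e'}).
\]

\subsection{Environment Recognition (ER)}
ER mixes the stored models according to the probability of each environment given the context. With a uniform prior, this is
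\begin{equation}\label{eq:er}
\hat p_{ER}=\sum_{e\in\cE}w_e\,p_e,\qquad w_e=\frac{L_e}{\sum_{e'}L_{e'}},\qquad L_e=\prod_{t=1}^Tp_e(o_t|x_t).
\end{equation}
\citet{wang} define ER as a mixture, and in their appendix put all the weight on a maximizer of $L_e$. We treat that variant in Appendix~\ref{app:more}.

\subsection{Environment Learning (EL)}
EL is a ratio of transition counts, weighted by the state estimate:
\begin{equation}\label{eq:el}
\hat p_{EL}(o|q)=\frac{\sum_tW_t\,\mathbf 1[o_t=o]}{\sum_tW_t},\qquad W_t=b(s_t)\,\mathbf 1[a_t=a]\in[0,1].
\end{equation}
If the denominator vanishes, any distribution may be returned.

\subsection{Theoretical Analyses of ER and EL}
For $\beta\ge1$, call $e_0$ \emph{$\beta$-separated} if $p_*>0$ wherever $p_0>0$, and
\begin{equation}\label{eq:sep}
\rho_e:=\E\sqrt{\frac{p_e(o_1|x_1)}{p_*(o_1|x_1)}}\le1-\frac{d_e^2}{2\beta^2}\qquad\text{for all }e\in\cE.
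\end{equation}
Informally, the data favor the best-matching model.

\citet{wang} measure non-uniformity by a constant $\alpha$. Its square is the largest ratio $\max_x\mathrm{KL}_x/\E_{x\sim\mu}\mathrm{KL}_x$ over pairs of distinct training kernels, where $\mathrm{KL}_x$ is their divergence at $x$. Define $\alpha_H$ in the same way from the squared Hellinger distance $h_x=1-\sum_o\sqrt{p_e(o|x)p_{e'}(o|x)}$. Both constants are at least $1$, and we set them to $1$ if there is no such pair.

\begin{theorem}\label{thm:main}
Fix any $\nu$ and any $T\ge1$.

\textup{(ER)} If $e_0$ is $\beta$-separated, then
\begin{equation}\label{eq:erbound}
\E\,\TV(\hat p_{ER},p_0)\le\min\Big[\underbrace{\tfrac{\beta}{3}(m-1)T^{-1/2}}_{\text{recognition}},\underbrace{D}_{\text{diversity}}\Big]+\underbrace{B}_{\text{best match}}.
\end{equation}
Every $e_0\in\cE$ is $\alpha_H$-separated. If $\nu=\mu$, every $e_0\in\cE$ is $1$-separated, and hence $\alpha$-separated.

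\textup{(EL)} For every $e_0$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:elbound}
\TV(\hat p_{EL},p_0)\le\underbrace{\sqrt{2|O||S||A|\log(4|O|/\delta)}}_{\text{complexity}}\cdot T^{-1/2}.
\end{equation}
\end{theorem}

Appendix~\ref{app:proof} contains the proof. The statement compares with the published one as follows.

(1) \textbf{EL needs no minimum context length}: The published theorem asserts \eqref{eq:elbound} only for $T>4N^2\log(4N/\delta)$.

(2) \textbf{ER needs a hypothesis}: The published theorem asserts \eqref{eq:erbound} with $\beta=\alpha$ for every $e_0$. It omits the expectation, although its proof averages over contexts. Section~\ref{sec:counter} refutes this claim even in expectation. For $\nu=\mu$, Theorem~\ref{thm:main} recovers it on the training set, which is where \citet{wang} use it to compare ER with EL.

(3) \textbf{Dropping the hypothesis costs one constant}: The next result, proved in Appendix~\ref{app:more}, keeps the recognition and diversity terms and needs no $\alpha$.

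\begin{proposition}\label{prop:unseen}
Let $\nu=\mu$. There are mixture weights $w_e$, computed from the context and the stored models, such that for every $e_0$ and every $T\ge1$,
\[
\E\,\TV\Big(\sum_ew_ep_e,\;p_0\Big)\le\min\big[\tfrac13(m-1)T^{-1/2},\,D\big]+3B.
\]
\end{proposition}

\section{Counterexamples}\label{sec:counter}

The published ER argument presumes that the likelihood favors the best match in total variation, and that the probability of misidentification decays with the KL divergence as its exponent. Each example below defeats one of these steps, and each applies to \emph{every} predictor.

Fix $T\ge100$. Both examples have $m=2$ and $\alpha=1$, so the published bound is at most $B+1/30$. The violations are strict, and so persist under a small perturbation that makes $\alpha>1$.

\subsection{Unseen Environments}
\textbf{Setting}. Take $\nu=\mu$, $S=O=\{0,1\}$ and $N\ge10T(T+1)$. Describe a kernel by $\theta(x)=p(1|x)$. The training kernels are the constants $2/5$ and $3/5$. To draw $e_0$, toss one fair coin and then choose the values $\theta(x)$ independently:
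\begin{itemize}
\item on heads, $\theta(x)=2/5$ with probability $3/4$, and $\theta(x)=4/5$ otherwise;
\item on tails, $\theta(x)=3/5$ with probability $3/4$, and $\theta(x)=1/5$ otherwise.
\end{itemize}
Comparing with the kernel $2/5$ on heads and $3/5$ on tails gives $\E B\le\frac14\cdot\frac25=\frac1{10}$.

\textbf{The excess over the best match does not vanish}. The test pair $x$ and the $T$ context pairs are all distinct with probability at least $1-\binom{T+1}2/N\ge19/20$. Condition on any such pairs. Each $\theta(x_t)$ has mean $1/2$ for either outcome of the coin, so the observations are fair bits independent of $\theta(x)$. The predicted probability $y$ is therefore independent of $\theta(x)$. For every $y$,
\[
\E|y-\theta(x)|=\tfrac38\big(|y-\tfrac25|+|y-\tfrac35|\big)+\tfrac18\big(|y-\tfrac15|+|y-\tfrac45|\big)\ge\tfrac3{20}.
\]
Hence for some $e_0$ the expected error exceeds $B$ by at least $\frac{19}{20}\cdot\frac3{20}-\frac1{10}=\frac{17}{400}>\frac1{30}$.

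\subsection{Fixed Queries}
\textbf{Setting}. Take $S=O=\{0,1,2\}$, $N\ge10T$, and $\nu$ a point mass at a pair $x_0$. At each pair, the two training kernels have the form $(1-u-v,u,v)$ and $(1-u-v,v,u)$. Their KL divergence in either direction is $(u-v)\log(u/v)$. At $x_0$, let $(u,v)=(3/4,1/4)$. Elsewhere, let $u=1/N$ and choose $v\in(0,u)$ by continuity to give the same divergence. Then $\alpha=1$.

\textbf{The constant $\alpha$ cannot replace $\alpha_H$, even in seen environments}. The two laws of one transition are within $2/N$ in total variation, so the two laws of the context share mass at least $1-2T/N\ge4/5$. On any context, the errors of a prediction against the two kernels at $x_0$ sum to at least $1/2$. The two expected errors thus sum to at least $2/5$. One of them is at least $1/5$, although $B=0$.

\section{Conclusions and Limitations}

\textbf{Conclusions}: The EL bound holds for every context length and follows from one Chernoff estimate. Under separation, the ER bound follows from AM--GM. Without separation, its query-averaged form can be met with $3B$ in place of $B$.

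\textbf{Limitations}: We prove corrected forms of the ER bound, because the published form is false. Proposition~\ref{prop:unseen} uses weights other than the posterior. For the maximum-likelihood variant with $2\le m\le6$, we reach the constant $1/3$ only on average over the training set, and obtain $1/\sqrt{\eu}$ for an individual environment. Like the original analysis, ours assumes independent, uniformly sampled state-action pairs.

\appendix

\section{Assumptions and Proofs for Theorem~\ref{thm:main}}\label{app:proof}

The assumptions are those of Section 3. We quote Hoeffding's lemma \citep{hoeffding}: if $Y$ takes values in an interval of length $1$, then $\E\exp(\lambda Y)\le\exp(\lambda\E Y+\lambda^2/8)$ for all real $\lambda$.

\medskip\noindent\textbf{Proof for the first part of Theorem~\ref{thm:main}}. For any mixture weights, the triangle inequality and convexity give
\begin{equation}\label{eq:triangle}
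\TV\Big(\sum_ew_ep_e,\;p_0\Big)\le\sum_{e\ne e_*}w_ed_e+B\le D+B.
\end{equation}
Separation ensures that $L_*>0$ almost surely. For $e\ne e_*$, AM--GM gives
\[
w_e\le\frac{L_e}{L_e+L_*}\le\frac12\sqrt{L_e/L_*}.
\]
By independence, \eqref{eq:sep}, and the bound $z\exp(-z^2/2)\le1/\sqrt{\eu}$,
\begin{equation}\label{eq:key}
d_e\,\E w_e\le\frac{d_e}2\rho_e^T\le\frac{d_e}2\exp\Big(-\frac{Td_e^2}{2\beta^2}\Big)\le\frac{\beta}{2\sqrt{\eu T}}<\frac{\beta}{3\sqrt T}.
\end{equation}
Summing the $m-1$ terms in \eqref{eq:triangle} proves \eqref{eq:erbound}.

Now let $e_0\in\cE$, and let $h_x$ refer to the pair $(e,e_*)$. Then $\rho_e=1-h$, where $h=\E_{x\sim\mu}h_x$. At each $x$, Cauchy--Schwarz gives
\[
\TV_x(p_e,p_*)=\tfrac12\sum_o\big|\sqrt{p_e}-\sqrt{p_*}\big|\big(\sqrt{p_e}+\sqrt{p_*}\big)\le\sqrt{2h_x}.
\]
By convexity, $d_e^2\le2h$ when $\nu=\mu$, and $d_e^2\le2\max_xh_x\le2\alpha_H^2h$ for every $\nu$. These are the two claimed cases of \eqref{eq:sep}.\qed

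\medskip\noindent\textbf{Proof for the second part of Theorem~\ref{thm:main}}. Fix $q=(b,a)$ and $\varepsilon\in(0,1]$. For $F\subseteq O$, define
\[
f(o)=4\varepsilon\big(\mathbf 1[o\in F]-p_0(F|q)-\varepsilon\big).
\]
If $\TV_q(\hat p_{EL},p_0)>\varepsilon$, then clearing the denominator in \eqref{eq:el} shows that $\sum_tW_tf(o_t)\ge0$ for some $F$. This also holds when the denominator is zero. Each summand satisfies
\[
\E\,\eu^{W_tf(o_t)}-1\le\E\big[W_t(\eu^{f(o_t)}-1)\big]
=\frac1N\,\E_{o\sim p_0(\cdot|q)}\big[\eu^{f(o)}-1\big]
\le\frac{\eu^{-2\varepsilon^2}-1}N\le-\frac{3\varepsilon^2}{4N}.
\]
The four steps use, in order, convexity with $W_t\in[0,1]$, the uniformity of $x_t$, Hoeffding's lemma, and $1-\eu^{-2z}\ge(1-\eu^{-2})z\ge3z/4$ on $[0,1]$. Independence, Markov's inequality and a union bound over $F$ now give
\begin{equation}\label{eq:tail}
\Pr\big[\TV_q(\hat p_{EL},p_0)>\varepsilon\big]\le2^{|O|}\exp\Big(-\frac{3T\varepsilon^2}{4N}\Big).
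\end{equation}
This holds trivially for $\varepsilon>1$ as well. Let $\varepsilon_0$ be the right side of \eqref{eq:elbound}. At $\varepsilon=\varepsilon_0$, the bound \eqref{eq:tail} equals $2^{|O|}(\delta/(4|O|))^{3|O|/2}\le\delta$. This proves the claim for a fixed query.

To pass to a general $\nu$, assume $|O|\ge2$, since otherwise the error is zero. Put $G_q=\exp(T\,\TV_q^2/(2N))$. Then \eqref{eq:tail} reads $\Pr[G_q>y]\le2^{|O|}y^{-3/2}$ for $y>1$, so $\E G_q\le1+2^{|O|+1}\le4^{|O|}$. By the inequalities of Jensen and Markov,
\[
\Pr[\TV>\varepsilon_0]\le\Pr\big[\E_{q\sim\nu}G_q>(4|O|/\delta)^{|O|}\big]\le(\delta/|O|)^{|O|}\le\delta.\tag*{\qedsymbol}
\]

\section{Additional Results}\label{app:more}

Theorem~\ref{thm:main} does not depend on this appendix.

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:unseen}}. Let $P_e(x,o)=p_e(o|x)/N$, and let $\hat P$ be the empirical law of the context. Then $\TV(p_e,p_j)=\max_F[P_e(F)-P_j(F)]$. For distinct $e,j\in\cE$, choose maximizing sets $F_{ej}$ so that $F_{je}$ is the complement of $F_{ej}$. Put $F_{jj}=\emptyset$, and define
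\[
c_{ej}=\hat P(F_{ej})-P_j(F_{ej}),\qquad r_j=\max_ec_{ej}\ge0.
\]
We call $r_j$ the score of $j$. By complementarity,
\[
d_e=c_{e*}+c_{*e}\le c_{e*}+r_e\le r_*+r_e.
\]
Let $Z_e=(\hat P(F_{e*})-P_0(F_{e*}))_+$ and $Z=\sum_{e\ne e_*}Z_e$. Then $c_{e*}\le B+Z_e$ and $r_*\le B+Z$. Each $Z_e$ is the positive part of a centered variable with variance at most $1/(4T)$, so $\E Z\le(m-1)/(4\sqrt T)$. By \eqref{eq:triangle}, it suffices to find weights with
\begin{equation}\label{eq:goal}
\sum_{e\ne e_*}w_ed_e\le2B+\tfrac43Z.
\end{equation}

If some $r_e=0$, give that $e$ all the weight. Then $d_e\le r_*$, and \eqref{eq:goal} holds. Otherwise, let $K$ consist of the $\min(m,3)$ environments with the lowest scores. Take $w_e\propto r_e^{-3/2}$ on $K$ and $w_e=0$ elsewhere. For each $j\in K$, AM--GM gives
\[
R:=\sum_{e\in K}w_er_e=r_j\sum_{e\in K}w_e^{1/3}w_j^{2/3}\le\big(\tfrac13+2w_j\big)r_j.
\]
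If $e_*\in K$, take $j=e_*$ to obtain
\[
\sum_{e\ne e_*}w_ed_e\le\sum_{e\ne e_*}w_e(r_e+r_*)=R+(1-2w_*)r_*\le\tfrac43r_*\le\tfrac43(B+Z).
\]
If $e_*\notin K$, then $|K|=3$. Take the $j\in K$ of least weight, so that $r_j\le r_*$, $w_j\le1/3$, and every $w_e\le1-2w_j$. Then
\[
\sum_ew_ed_e\le\sum_ew_ec_{e*}+R\le B+(1-2w_j)Z+\big(\tfrac13+2w_j\big)(B+Z)\le2B+\tfrac43Z.
\]
Both cases give \eqref{eq:goal}.\qed

\medskip\noindent\textbf{Unseen environments near the training set are separated}. Let $\nu=\mu$ and $\beta>1$, and suppose that $p_*>0$ wherever $p_0>0$. Write $\chi^2=\E_{P_*}(p_0/p_*-1)^2$, and let $h_e$ be the average of $h_x$ for the pair $(e,e_*)$. By Cauchy--Schwarz,
\[
\rho_e=1-h_e+\E_{P_*}\big[(p_0/p_*-1)(\sqrt{p_e/p_*}-1)\big]\le1-h_e+\chi\sqrt{2h_e}.
\]
Since $d_e^2\le2h_e$, condition \eqref{eq:sep} holds whenever $\chi\le(1-\beta^{-2})\sqrt{h_e/2}$ for every $e$ with $h_e>0$. When $\alpha>1$, the choice $\beta=\alpha$ gives the published bound for these unseen environments.

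\medskip\noindent\textbf{The maximum-likelihood recognizer}. Let $\hat e$ maximize $L_e$, with arbitrary tie-breaking, and let $e_0$ be $\beta$-separated. Since $\mathbf 1[\hat e=e]\le\sqrt{L_e/L_*}$, we have
\[
\Pr[\hat e=e]\le\rho_e^T\le\exp\big(-Td_e^2/(2\beta^2)\big).
\]
As in \eqref{eq:key}, this gives $\E d_{\hat e}\le\beta(m-1)/\sqrt{\eu T}$. It also gives $\E\exp(Td_{\hat e}^2/(2\beta^2))\le m$. Jensen's inequality then yields the standard logarithmic bound (cf.\ \citealp{brinda})
\[
\E d_{\hat e}\le\beta\sqrt{2\log(m)/T}.
\]
For $m\ge7$ we have $\sqrt{2\log m}\le(m-1)/3$, so by \eqref{eq:triangle} the predictor $p_{\hat e}$ satisfies \eqref{eq:erbound}.

Finally, let $e_0$ be uniform on $\cE$, with $\beta=1$ if $\nu=\mu$ and $\beta=\alpha_H$ otherwise. Write $Q_e$ for the law of the context $C$ in environment $e$. For $e\ne j$, the events $\{\hat e=j\}$ and $\{\hat e=e\}$ are disjoint, with $Q_e\le Q_j$ on the first and $Q_j\le Q_e$ on the second. Therefore
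\[
\TV(p_e,p_j)\big(Q_e[\hat e=j]+Q_j[\hat e=e]\big)\le\TV(p_e,p_j)\sum_C\sqrt{Q_e(C)Q_j(C)}\le\frac{\beta}{\sqrt{\eu T}},
\]
where the last step is \eqref{eq:key} with $e_0=j$. Summing over the $\binom m2$ pairs and dividing by $m$ bounds the average error by $\beta(m-1)/(2\sqrt{\eu T})$. Thus $p_{\hat e}$ satisfies \eqref{eq:erbound} on average over the training set, for every $m$.

\end{document}
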